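# The Overhead of Pipelining a Broadcast on Heterogeneous Platforms

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study the broadcast of a message of size $L$ on a fixed heterogeneous platform with $p$ processors, under the one-port model with positive start-up costs. The message is cut into packets of arbitrary sizes, which are stored and forwarded unchanged. Steady-state scheduling gives a lower bound $LT^*$ on the makespan, and a schedule that exceeds it by $O(\sqrt L)$. We determine the order of the optimal excess on every platform. It is $\Theta(1)$, $\Theta(\log L)$, or $\Theta(L^{1/k})$ for an integer $2\le k\le p+1$, and finitely many linear programs tell which case holds. Every integer $k\ge2$ occurs: a cube root appears with four processors, and every root beyond the square root requires a cycle in the platform graph. Finally, the roots are exceptional. Unless the link costs lie on an algebraic hypersurface, the excess is $O(\log L)$, and the trees of any optimal steady-state solution achieve this bound.

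**Index Terms**—Scheduling, collective communications, broadcast, steady state, start-up costs, heterogeneous platforms.

## 1 Introduction

A long message is broadcast by cutting it into packets and pipelining them along several spanning trees. For heterogeneous platforms, Beaumont, Legrand, Marchal, and Robert [1] showed how to compute the best steady-state time $T^*$ per unit of data, together with a set of weighted trees that achieves it. They also observed that about $\sqrt L$ packets suffice to broadcast a message of size $L$ in asymptotically optimal time.

This choice balances two losses. Each packet pays start-up costs, and large packets make the pipeline slow to fill and to empty. The balance leaves an additive term of order $\sqrt L$. The same term appears in classical algorithms for regular networks [2], [3] and in recent work on arbitrary topologies [4].

However, nothing forces the packets to keep the same size, or the schedule to keep the same trees. We therefore ask: *on a given platform, by how much must the best schedule exceed $LT^*$?* We call this excess the *overhead*. There are three kinds of platforms:

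**Bounded overhead:** The pipeline can be filled and emptied while every bottleneck stays busy.

**Logarithmic overhead:** Some time must be lost at the beginning or at the end, but packet sizes can then grow and shrink geometrically at no further loss.

**Overhead $L^{1/k}$:** Geometric growth is impossible. An order-optimal schedule goes through $k-1$ successive steady states, each of which builds the backlog that lets the next one use larger packets, and then goes through them in reverse.

Our main result (Theorem 2) is that this list is complete, with an explicit criterion for each case and matching upper and lower bounds. On a directed acyclic graph (DAG), the only possible root is the square root (Theorem 3). With cycles, every $k\ge2$ occurs, on $5k-6$ processors (Theorem 4). For almost all link costs, the $O(\sqrt L)$ bound improves to $O(\log L)$ (Theorem 5). Throughout, the platform is fixed, $L$ tends to infinity, and hidden constants depend on the platform.

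Section 2 specifies the model, and Section 3 presents small examples. Section 4 reduces the problem to a family of linear programs. Section 5 proves the classification. Section 6 compares topologies, and Section 7 deals with generic costs. We discuss related work in Section 8 and conclude in Section 9.

## 2 Framework

The platform is a directed graph $G=(V,E,c,\beta)$ with $p\ge2$ nodes, all reachable from a source $S$. No edge enters $S$. Sending a packet of size $x$ along edge $e$ takes $\beta_e+c_ex$ consecutive time-units, where $\beta_e,c_e>0$ are real numbers. A transfer from $v$ to $v'$ occupies two *ports*, $\mathrm{out}(v)$ and $\mathrm{in}(v')$, and a port serves one transfer at a time. We write $\pi\in e$ if edge $e$ uses port $\pi$.

**Pipelined broadcast:** The source splits the message into finitely many packets of positive real sizes. A node may forward a packet once it has received all of it. Packets are neither merged nor split on the way. Repeated receptions are useless, so each packet follows a *tree*, by which we always mean a spanning tree directed away from $S$. We let $\mathrm{OPT}(L)$ be the infimum of the makespans.

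**Hops and loads:** A *hop* is a pair $(A,e)$, where $A$ is a tree and $e\in A$. It is *initial* if $e$ leaves $S$. Otherwise, its *parent* is $(A,e^-)$, where $e^-$ is the edge of $A$ that enters the tail of $e$. The subtree $A_e$ consists of $e$ and all edges below it. Initial hops have depth 1. For a vector $y$ indexed by hops, we define loads, duration, and buffers by

$$\ell_\pi(y)=\sum_{(A,e):\,\pi\in e}c_e\,y_{A,e},\qquad \mathrm{dur}(y)=\max_\pi \ell_\pi(y),\qquad b_{A,e}(y)=y_{A,e^-}-y_{A,e}.$$

Buffers are defined for noninitial hops only. A vector $x$ indexed by trees is identified with the hop vector $x_{A,e}=x_A$, whose buffers are all zero.

**Steady state:** The optimal steady-state time of [1] is

$$T^*=\min\Big\{\mathrm{dur}(\lambda):\ \lambda_A\ge0,\ \sum_A\lambda_A=1\Big\}.$$

A minimizer is called a *solution*. The overhead is $R(L)=\mathrm{OPT}(L)-LT^*$.

A family $\mathcal F$ of trees is *sufficient* if it supports a solution. In that case, a tree is *useful* for $\mathcal F$ if it has positive weight in some solution supported on $\mathcal F$. A port is *saturated* for $\mathcal F$ if its load is $T^*$ in every such solution. By averaging, we obtain an *interior solution*, in which all useful trees have positive weight and all unsaturated ports have load less than $T^*$. In particular, some port is saturated. We apply these terms to a set of edges by considering all trees that it contains.

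We will use Hoffman's bound [5]: for every feasible system of linear constraints, there is a constant $K$ such that a point violating each constraint by at most $\eta$ lies within distance $K\eta$ of a feasible point.

## 3 Small Examples

This section is informal. Its claims are verified in Section 6.1.

On a star centered at $S$, one packet is enough, and the overhead is bounded. On a chain of two links with different costs, the faster link has spare time. Packet sizes can then vary geometrically, and the overhead is $\Theta(\log L)$. If both links have the same cost, the middle node cannot build a backlog without delaying the second link. Packets remain small, and the overhead is $\Theta(\sqrt L)$.

Now consider four processors $S,X,Y,Z$ with the following links:

| Edge | $S\to X$ | $S\to Y$ | $Y\to X$ | $X\to Y$ | $X\to Z$ |
|---|---|---|---|---|---|
| Cost $c_e$ | 2 | 2 | 2 | 1 | 1 |

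Here $T^*=2$, and the solutions are the mixtures of two trees:

$$A_1=\{S\to X,\ X\to Y,\ X\to Z\},\qquad A_2=\{S\to Y,\ Y\to X,\ X\to Z\}.$$

Used alone, either tree behaves like the chain with equal costs. But while both are in use, $\mathrm{out}(X)$ has spare time. So $X$ can hold back some data of $A_1$ and catch up later.

Suppose that we accept an overhead of order $n$. We run both trees for $n$ rounds with packets of size about $n$, which builds a backlog of order $n^2$ at $X$. This backlog lets us run $A_1$ alone for $n$ rounds with packets of size about $n^2$. We then clear it by running both trees again. The total volume is of order $n^3$, so the overhead is $O(L^{1/3})$. No schedule does better.

## 4 From Schedules to Plans

A *plan* with $N$ rounds is a sequence of nonnegative hop vectors $y^1,\dots,y^N$ whose partial sums $\bar y^i=y^1+\dots+y^i$ satisfy two conditions. First, a round only forwards data received in earlier rounds:

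$$y^i_{A,e}\le b_{A,e}(\bar y^{i-1})\quad\text{for every } i \text{ and every noninitial hop}. \tag{1}$$

Second, $\bar y^N$ is a vector $x$ indexed by trees. The *volume* of the plan is $\sum_Ax_A$, and its *duration* is $\sum_i\mathrm{dur}(y^i)$.

Condition (1) reads $\bar y^i_{A,e}\le\bar y^{i-1}_{A,e^-}$. Subtracting both sides from $x_A$ gives the equivalent form

$$\sum_{l\ge i}y^l_{A,e^-}\le\sum_{l>i}y^l_{A,e}. \tag{2}$$

Thus, reversing time exchanges the roles of parents and children.

Let $T^*+g(N)$ be the least duration of a plan with $N$ rounds and volume 1, with $g(N)=\infty$ if there is none. The function $g$ is nonnegative and nonincreasing.

**Theorem 1.** $R(L)=\Theta\big(\min_{N\ge1}\,(N+Lg(N))\big)$.

**Proof.** We prove the two bounds in turn.

*Lower bound.* By duality, there are port prices $z_\pi\ge0$, with sum 1, such that $\sum_{e\in A}c_e\sum_{\pi\in e}z_\pi\ge T^*$ for every tree $A$. Let $\gamma=\min_e\beta_e/c_e$. Consider a schedule with $\nu$ packets and makespan $LT^*+r$. A packet of size $x$ contributes at least $(x+\gamma)T^*$ to the $z$-weighted average of the busy times of the ports. Hence, $\nu\le r/(\gamma T^*)$.

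View each transfer as a start-up followed by a flow of data at rate $1/c_e$. Cut the time axis whenever a flow begins or ends. This gives $N\le2(p-1)\nu$ intervals. Let $y^i$ record the data moved during the $i$th one. Then $\mathrm{dur}(y^i)$ is at most the length of that interval. A packet that moves along $e$ during an interval has entirely crossed $e^-$ before the interval begins, so (1) holds. Therefore, $Lg(N)\le r$ and $N=O(r)$.

*Upper bound.* Take a plan with $N$ rounds, volume $L$, and duration $L(T^*+g(N))$. Ignore start-ups at first. In a nonzero round $y^i$, the busy times of the edges, divided by $\mathrm{dur}(y^i)$, form a point of the matching polytope of the bipartite graph of ports. This point is a convex combination of at most $|E|+1$ matchings [6]. As in [1], we execute these matchings one after the other, in total time $\mathrm{dur}(y^i)$.

Represent the data of tree $A$ by the interval $[0,x_A]$, and let each hop send it from left to right. During one matching, a hop sends one subinterval, which is available by (1). Cutting at the endpoints of all these subintervals yields $O(N)$ packets, each of which crosses each of its edges without interruption.

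Finally, insert the start-ups, keeping the order of transfers on every port. Any chain of dependent transfers is lengthened by at most the sum of all start-ups, which is $O(N)$. □

The next lemma says that a nearly optimal plan stays close to a solution.

**Lemma 1.** *For every family $\mathcal F$, there is a constant $K$ with the following property. Consider a plan of volume 1 and duration at most $T^*+\eta$, in which the trees outside $\mathcal F$ carry volume at most $\eta$.*

1. *If $\mathcal F$ is not sufficient, then $\eta\ge1/K$.*
2. *If $\mathcal F$ is sufficient, then the trees that are not useful for $\mathcal F$ carry volume at most $K\eta$. Moreover, $\sum_i(\mathrm{dur}(y^i)-\ell_\pi(y^i))\le K\eta$ for every saturated port $\pi$.*

**Proof.** The vector $x$ violates the constraints defining a solution supported on $\mathcal F$ by at most $\eta$. If they are infeasible, their largest violation is bounded away from zero on the simplex, by compactness. Otherwise, Hoffman's bound places $x$ within $O(\eta)$ of such a solution. This bounds the volume of the trees that are not useful, and gives $\sum_i\ell_\pi(y^i)=\ell_\pi(x)\ge T^*-O(\eta)$ for saturated $\pi$. □

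## 5 The Overhead on a General Platform

### 5.1 Statement and Sketch of Proof

**Potentials:** Let $F\subseteq E$ be sufficient. A vector $u$ indexed by ports, of arbitrary signs, defines edge weights

$$w_e=c_e\sum_{\pi\in e}u_\pi .$$

We call $u$ a *potential* of $F$ if it vanishes on unsaturated ports and if, for every useful tree $A$ and every $e\in A$,

$$w(A_e)\ge0,\quad\text{with equality when $(A,e)$ is initial}. \tag{3}$$

Here $w(A_e)$ is the total weight of $A_e$. An edge is *locked* in $F$ if it belongs to a useful tree and $w_e\ne0$ for some potential.

**Height:** Start from $E_0=E$. As long as $E_j$ is sufficient and has a locked edge, delete all its locked edges to obtain $E_{j+1}$. If this process stops at an insufficient set $E_h$, the platform has *height* $h\ge1$. If it stops at a sufficient set, the height is infinite. The value $T^*$ is always that of the whole platform.

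**Lossless families:** Let $\mathcal F$ be a sufficient family. A nonnegative hop vector $y$ supported on $\mathcal F$ is *full* if $\ell_\pi(y)=\mathrm{dur}(y)$ for every saturated port. Full vectors form a polyhedral cone.

Let $H_0=\emptyset$. Let $H_{l+1}$ be the union of the supports of the full vectors that use only hops that are initial or whose parent is in $H_l$. These sets increase to a limit $H$. Define $H'$ in the same way, now allowing the hops all of whose children are in $H'_l$. The family is *lossless* if all its trees are useful for it, and both $H$ and $H'$ contain all its hops.

**Theorem 2.** *On every platform, exactly one of the following holds as $L\to\infty$.*

1. *The height $h$ is finite. Then $h\le p$ and $R(L)=\Theta(L^{1/(h+1)})$.*
2. *The height is infinite and no family is lossless. Then $R(L)=\Theta(\log L)$.*
3. *Some family is lossless. Then $R(L)=\Theta(1)$.*

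The case does not depend on the values of the start-up costs. For rational $c$, it can be found by solving finitely many linear programs, whose variables may be exponentially numerous.

The proof has three steps:

1. A potential keeps some buffers small, so a tree with a locked edge carries little data per round. Each deletion costs a factor $N$, and this gives $g(N)=\Omega(N^{-h})$.
2. By Farkas' lemma, the buffers of all other useful trees can grow at no loss. Nesting these growth phases gives the matching upper bound, or an exponentially small $g(N)$ if the height is infinite.
3. We show that $g(N)$ either vanishes eventually or decays at most exponentially.

### 5.2 Lower Bound

**Lemma 2.** *If the height $h$ is finite, then $g(N)=\Omega(N^{-h})$.*

**Proof.** Consider a plan with $N$ rounds, volume 1, and duration $T^*+\varepsilon$. We show by induction on $j\le h$ that the trees not contained in $E_j$ carry volume $O(\varepsilon N^j)$. This is trivial for $j=0$. Assume it for some $j<h$, and apply Lemma 1 to $E_j$ with $\eta=O(\varepsilon N^j)$.

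Let $u$ be a potential of $E_j$. By (3), every useful tree has total weight zero. For an interior solution $\lambda$, we get

$$T^*\sum_\pi u_\pi=\sum_\pi u_\pi\ell_\pi(\lambda)=\sum_A\lambda_A\,w(A)=0 .$$

By Lemma 1, the load $\ell_\pi(\bar y^i)$ of every saturated port is within $O(\eta)$ of the duration of the first $i$ rounds. Since $\sum_\pi u_\pi=0$, it follows that

$$\sum_{(A,e)}w_e\,\bar y^i_{A,e}=\sum_\pi u_\pi\ell_\pi(\bar y^i)=O(\eta). \tag{4}$$

The trees that are not useful contribute $O(\eta)$ to (4), because $0\le\bar y^i_{A,e}\le x_A$. For a useful tree, write $\bar y^i_{A,e}$ as the value on the initial hop above $e$, minus the buffers on the path down to $e$. The initial hops disappear by (3), and we obtain

$$\sum_{e\in A}w_e\,\bar y^i_{A,e}=-\sum_{(A,f)\text{ noninitial}}w(A_f)\,b_{A,f}(\bar y^i).$$

All terms of the last sum are nonnegative. Thus, (4) gives $b_{A,f}(\bar y^i)=O(\eta)$ for all $i$, whenever $A$ is useful and $w(A_f)>0$.

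Fix one witnessing potential for each locked edge. Let $A$ be a useful tree containing a locked edge. Its subtree weights for that potential cannot all vanish, since they determine its edge weights. So $w(A_f)>0$ for some noninitial hop $(A,f)$. By (1),

$$x_A=\sum_{i=1}^Ny^i_{A,f}\le\sum_{i=1}^Nb_{A,f}(\bar y^{i-1})=O(N\eta).$$

A tree not contained in $E_{j+1}$ either is not useful for $E_j$ or contains a locked edge. This completes the induction.

Since $E_h$ is not sufficient, the first part of Lemma 1 gives $\varepsilon N^h=\Omega(1)$. □

### 5.3 Broadcasting Algorithm

A *drift pair* $(\lambda,\delta)$ consists of a solution $\lambda$ and a hop vector $\delta$ such that

$$\lambda\pm\delta\ge0,\qquad \mathrm{dur}(\lambda\pm\delta)\le T^*,\qquad b(\delta)\ge0 .$$

The pair *feeds* a tree $A$ if $b_{A,e}(\delta)>0$ for all noninitial hops of $A$. All coordinates of $\lambda\pm\delta$ are at most 2.

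**Lemma 3.** *Let $F$ be sufficient, with interior solution $\lambda$. Some drift pair $(\lambda,\delta)$ feeds every useful tree that contains no locked edge.*

**Proof.** For a hop $(A,f)$ of a useful tree, let $\mathbf 1_{A,f}$ be the indicator of the hops $(A,e)$ with $e\in A_f$. Let $v_{A,f}$ be its vector of loads on the saturated ports, so that $u\cdot v_{A,f}=w(A_f)$. Let $\mathcal C$ be the cone generated by the $v_{A,f}$ for noninitial hops and the $\pm v_{A,f}$ for initial hops. By (3), the potentials form the dual cone of $\mathcal C$.

If a useful tree $A$ has no locked edge, then $u\cdot v_{A,f}=0$ for all potentials and all $f\in A$. By Farkas' lemma, $-v_{A,f}\in\mathcal C$. Summing the resulting relations, we get

$$\sum_{(A,f)}d_{A,f}\,v_{A,f}=0,$$

where $d_{A,f}\ge0$ on all noninitial hops, and $d_{A,f}>0$ on those of the useful trees without locked edges.

Set $\delta=-\theta\sum d_{A,f}\mathbf 1_{A,f}$. Then $b_{A,f}(\delta)=\theta d_{A,f}$, and $\delta$ puts zero load on saturated ports. Since $\lambda$ is interior, the other conditions hold for small $\theta>0$. □

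**Lemma 4.**

1. *Let $(\lambda^j,\delta^j)$, for $0\le j<h$, be drift pairs, each of which except the last feeds all trees in the support of the next. Then $g(N)=O(N^{-h})$.*
2. *If a drift pair feeds all trees in its own support, then $g(N)=e^{-\Omega(N)}$.*

**Proof.** Both plans have four parts.

**Initialization:** For $d=1,\dots,p-1$, round $d$ sends $2(p-d)$ units on each hop of depth $d$, in every tree that we will use. This satisfies (1) and leaves 2 units in every buffer of these trees.

**Ascent:** We run a list of rounds of the form $m(\lambda+\delta)$, where $(\lambda,\delta)$ is a drift pair. Such a round adds $m\,b(\delta)\ge0$ to the buffers. We choose the list so that, just before the round, all buffers of the trees in the support of $\lambda$ hold at least $2m$. This implies (1).

**Descent:** We go through the list backward, running $m(\lambda-\delta)$ for each entry. Just before such a round, the buffers are the same as just after the corresponding ascending round. So (1) holds again. At the end, the buffers are back to 2.

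**Clean-up:** For $d=1,\dots,p-1$, the $d$th round sends $2d$ units on each hop of depth $d$. The buffer of such a hop then holds $2+2(d-1)$ units, as required.

Initialization and clean-up together send $2p$ units on each hop and last $O(1)$. An ascending round and its descending partner send $2m\lambda$ and last at most $2mT^*$. Hence, we have a plan of some volume $W\ge2\sum m$ and duration at most $WT^*+O(1)$. After scaling it to volume 1, its excess over $T^*$ is $O(1/\sum m)$.

It remains to choose the lists. Let $\kappa>0$ be a lower bound on the positive coordinates of the vectors $b(\delta)$ involved.

In the first case, for $j=0,\dots,h-1$, run pair $j$ for $n$ rounds with $m=(\kappa n/2)^j$. For $j=0$, the initialization provides the buffers. After phase $j$, the buffers fed by pair $j$ hold at least $n\kappa(\kappa n/2)^j=2(\kappa n/2)^{j+1}$, which is what the next phase needs. The plan has $O(n)$ rounds, and $\sum m=\Omega(n^h)$.

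In the second case, take $m_l=(1+\kappa/2)^{l-1}$ for $l=1,\dots,n$. Before round $l$ of the ascent, the buffers hold at least $2+\kappa\sum_{i<l}m_i=2m_l$. The plan has $O(n)$ rounds, and $\sum m=e^{\Omega(n)}$.

Both bounds extend to all large $N$ because $g$ is nonincreasing. □

### 5.4 Bounded or Logarithmic Overhead

**Lemma 5.** *If some family $\mathcal F$ is lossless, then $g(N)=0$ for large $N$.*

**Proof.** Let $H=H_m$. For $1\le l\le m$, a sum of full vectors gives a full vector $y^l$ with support exactly $H_l$. Begin with the rounds $\theta y^1,\theta^2y^2,\dots,\theta^my^m$.

A noninitial hop that first appears in $H_r$ sends $O(\theta^r)$ in total, and nothing before round $r$. Its parent has already sent $\Omega(\theta^{r-1})$ by then. For small $\theta>0$, these rounds therefore satisfy (1), and their sum $\sigma$ has positive buffers on all trees of $\mathcal F$.

The same construction with $H'$, in reversed time, gives a final sequence of full rounds satisfying (2). Their sum $\sigma'$ satisfies $\sigma'_{A,e}>\sigma'_{A,e^-}$ on all noninitial hops of $\mathcal F$.

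Let $\lambda$ be an interior solution for $\mathcal F$, and let $\rho=\lambda-\sigma-\sigma'$. For small $\theta$, the vector $\rho$ is nonnegative and full: the saturated ports have equal loads, and the others have smaller loads. The buffers are positive at both $\sigma$ and $\lambda-\sigma'$, hence bounded away from zero on the segment between them. For large $n$, we can thus join the two sequences by $n$ rounds equal to $\rho/n$.

The resulting plan has sum $\lambda$, and all its rounds are full. Its duration is the load of a saturated port, which is $T^*$. □

**Lemma 6.** *If no family is lossless, then $g(N)\ge e^{-O(N)}$.*

**Proof.** Consider a plan with $N$ rounds, volume 1, and duration $T^*+\varepsilon$. Suppose that the trees outside a sufficient family $\mathcal F$ carry volume at most $\eta$, where $\eta\ge\varepsilon$. We exhibit a tree of $\mathcal F$, depending only on $\mathcal F$, that carries volume at most $e^{O(N)}\eta$.

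If some tree of $\mathcal F$ is not useful, Lemma 1 applies. Otherwise, $H$ or $H'$ misses a hop of $\mathcal F$.

Assume that $H$ does. Let $q_i$ be the sum of the coordinates of $\bar y^i$ over the hops of $\mathcal F$ outside $H$. Call a hop of $\mathcal F$ *enabled* if it is initial or its parent is in $H$. The round $y^i$ has three properties:

- It sends at most $\eta$ on each hop outside $\mathcal F$.
- By (1), it sends at most $q_{i-1}$ on each hop of $\mathcal F$ that is not enabled.
- By Lemma 1, it leaves each saturated port idle for a time $O(\eta)$.

By Hoffman's bound, $y^i$ lies within $O(q_{i-1}+\eta)$ of a full vector that uses only enabled hops. By the definition of $H$, that vector is supported on $H$. Hence, $q_i\le K(q_{i-1}+\eta)$ for a constant $K$, and $q_N\le e^{O(N)}\eta$. A tree with a hop outside $H$ carries volume at most $q_N$.

If $H'$ misses a hop, the same argument applies in reversed time, with (2) in place of (1).

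Now start with all trees and $\eta=\varepsilon$, and remove trees one at a time in this way. After a number of steps independent of $N$, the family is no longer sufficient, and $\eta\le e^{O(N)}\varepsilon$. By Lemma 1, $\eta=\Omega(1)$. □

### 5.5 Proof of Theorem 2

Suppose that $h$ is finite. Apply Lemma 3 to $E_0,\dots,E_{h-1}$. A tree useful for $E_{j+1}$ is useful for $E_j$ and contains no edge locked in $E_j$. So the first part of Lemma 4 applies, and with Lemma 2 we get $g(N)=\Theta(N^{-h})$. By Lemma 5, no family is lossless.

If the height is infinite, apply Lemma 3 to the last set of the process. The second part of Lemma 4 gives $g(N)=e^{-\Omega(N)}$. By Lemmas 5 and 6, $g(N)$ vanishes eventually if some family is lossless, and is $e^{-\Theta(N)}$ otherwise. In all three cases, Theorem 1 gives the stated order of $R(L)$.

It remains to bound a finite height. For $j<h$, let $B_j$ be the bipartite graph whose vertices are the ports $\mathrm{out}(v)$, for $v\in V$, and $\mathrm{in}(v)$, for $v\ne S$, and whose edges are those of the trees useful for $E_j$. Every in-port has an edge, so $B_j$ has at most $p$ connected components.

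Let $j+1<h$. Take an edge $e$ locked in $E_j$, with a potential $u$ such that $w_e\neq0$. The graph $B_{j+1}$ is a subgraph of $B_j$ on which $w$ vanishes. Along any path of $B_{j+1}$, the value of $u$ is therefore negated at each step. A path between the two ports of $e$ would have odd length and force $w_e=0$. So $B_{j+1}$ has more components than $B_j$, and $h\le p$. □

## 6 Comparing Topologies

### 6.1 Back to the Examples

On a star, all hops are initial and childless, and the unique solution is a full vector. The only tree forms a lossless family.

Consider a chain of two links with different costs. Taking $\delta$ zero on the slower link, and small of the appropriate sign on the other, gives a drift pair that feeds the only tree. A nonzero full vector must use the slower link, so one of $H,H'$ is empty. The overhead is $\Theta(\log L)$. With equal costs, the potential equal to $-1$ on the first out-port and $+1$ on the second locks both edges, so $h=1$.

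On the four-processor platform, the saturated ports are $\mathrm{out}(S)$ and $\mathrm{in}(X)$. Condition (3) forces $u_{\mathrm{in}(X)}=-u_{\mathrm{out}(S)}\ge0$, and every such $u$ is a potential. The locked edges are exactly $S\to Y$ and $Y\to X$, so $E_1=A_1$. Now $\mathrm{out}(X)$ is also saturated. The potential equal to $-1$ on $\mathrm{out}(S)$ and $+1$ on $\mathrm{out}(X)$ locks the three remaining edges. Hence, $h=2$ and $R(L)=\Theta(L^{1/3})$.

### 6.2 DAGs

**Theorem 3.** *If the platform is a DAG, then $R(L)$ is $\Theta(1)$, $\Theta(\log L)$, or $\Theta(\sqrt L)$.*

**Proof.** In a DAG, any choice of one incoming edge for each node other than $S$ gives a tree. View an interior solution as a random tree, and let the nodes choose their incoming edges independently, with the same marginals. The loads do not change. So every tree made of edges of useful trees is itself useful.

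For any potential, all useful trees have weight zero. Exchanging one edge shows that all edges of useful trees that enter a given node have the same weight. If one of them is locked, they all are, and $E_1$ is not sufficient. The height is thus 1 or infinite. □

### 6.3 Graphs with Cycles

**Theorem 4.** *For every integer $k\ge2$, there is a platform with $5k-6$ processors and rational link costs on which $R(L)=\Theta(L^{1/k})$, for any positive start-up costs.*

**Proof.** Let $m=k-2$. For $1\le i\le m$, block $i$ has nodes $P_i,Q_i,X_i,Y_i,Z_i$ and the following edges:

- $P_i\to X_i$ and $P_i\to Z_i$, of cost 2;
- $Q_i\to X_i$ and $Q_i\to Z_i$, of cost 6;
- $X_i\to Y_i$, of cost 3;
- a *detour* $P_i\to Y_i\to X_i$, whose two edges have cost 2.

Block $m+1$ is a chain $P_{m+1}\to X_{m+1}\to Z_{m+1}$, whose edges have cost 3. For $i\le m$, two *bypass* edges $X_i\to X_{i+1}$ and $X_i\to Z_{i+1}$ have cost 1. Finally, $S$ has an edge of cost $1/(2m+1)$ to every $P_i$ and $Q_i$.

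For $1\le j\le m+1$, let $F_j$ be $E$ without the detours of blocks $1,\dots,j-1$. We show that $E_{j-1}=F_j$ and that the height is $m+1$.

**Forced loads:** Consider a distribution on trees with all loads at most 3. The *usage* of an edge is the probability that the tree contains it. Suppose that no bypass entering block $i\le m$ is used.

Each tree then has at least two edges leaving $\{P_i,Q_i\}$: one into $\{X_i,Y_i\}$ and one into $Z_i$. The ports $\mathrm{out}(P_i)$ and $\mathrm{out}(Q_i)$ allow total usages of at most $3/2$ and $1/2$. Hence, both have load 3, and each tree enters $\{X_i,Y_i\}$ exactly once.

The load of $\mathrm{in}(X_i)$ is 2 plus four times the usage of $Q_i\to X_i$, and likewise for $Z_i$. These two usages sum to $1/2$, so both in-ports have load 3. We call these four ports the *core* of block $i$.

If the detour of block $i$ is absent, every tree contains $X_i\to Y_i$. This edge alone puts load 3 on $\mathrm{out}(X_i)$, so no bypass entering block $i+1$ is used.

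By induction, a distribution supported on $F_j$ with loads at most 3 uses no bypass entering blocks $1,\dots,j$. Block 1 also shows that $T^*\ge3$.

**A solution in $F_j$:** We draw a tree by making independent choices in the blocks. Let $f_i=1/4$ for $i>j$, and $f_i=0$ otherwise. With probability $f_i$, block $i$ uses both incoming bypass edges, together with $X_i\to Y_i$ if $i\le m$.

Otherwise, block $m+1$ uses its chain, and a block $i\le m$ makes two independent choices:

- The parent of $Z_i$ is $P_i$ with probability $3/4$, and $Q_i$ with probability $1/4$.
- The paths $Q_i\to X_i\to Y_i$, $P_i\to X_i\to Y_i$, and $P_i\to Y_i\to X_i$ are used with probabilities $(1/4,\,3/4,\,0)$ if $i<j$, and $(1/4,\,1/4,\,1/2)$ if $i\ge j$.

Let $d_i$ be the resulting usage of the detour. It is 0 for $i<j$ and lies in $[3/8,1/2]$ for $j\le i\le m$. The loads in a block $i\le m$ are:

| $\mathrm{out}(P_i),\ \mathrm{out}(Q_i)$ | $\mathrm{in}(X_i),\ \mathrm{in}(Z_i)$ | $\mathrm{out}(X_i)$ | $\mathrm{in}(Y_i)$ | $\mathrm{out}(Y_i)$ |
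|---|---|---|---|---|
| $3-3f_i$ | $3-2f_i$ | $3-3d_i+2f_{i+1}$ | $3-d_i$ | $2d_i$ |

The two out-ports of the last chain have load $3-3f_{m+1}$, and its two in-ports have load $3-2f_{m+1}$. All remaining loads are at most 1.

Thus, $T^*=3$ and $F_j$ is sufficient. For $j\le m$, its saturated ports are exactly the cores of blocks $i\le j$, together with $\mathrm{out}(X_i)$ and $\mathrm{in}(Y_i)$ for $i<j$.

**Locked edges for $j\le m$:** Set $u=-1$ on the two out-ports of core $j$, $u=1$ on its two in-ports, and $u=0$ elsewhere. On useful trees, the only nonzero weights are $-2$ on $P_j\to Y_j$ and $+2$ on $Y_j\to X_j$. A useful tree enters $\{X_j,Y_j\}$ once, so it contains both of these edges or neither. Hence, (3) holds, and the detour of block $j$ is locked.

Conversely, let $u$ be any potential of $F_j$. Its weights vanish on the edges leaving $S$ and on all edges entering nodes of blocks $i>j$, because their ports are unsaturated.

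For $i\le j$, the solution above contains a tree with $P_i\to X_i\to Y_i$ and $Q_i\to Z_i$. It also contains a tree with $Q_i\to X_i\to Y_i$ and $P_i\to Z_i$. Applying (3) to the edges $S\to P_i$ and $S\to Q_i$ in these two trees gives

$$w_{P_iZ_i}=w_{Q_iZ_i}=0,\qquad w_{P_iX_i}=w_{Q_iX_i}=-w_{X_iY_i}.$$

The first relation implies $u_{\mathrm{out}(P_i)}=u_{\mathrm{out}(Q_i)}$, hence $w_{Q_iX_i}=3w_{P_iX_i}$. So all five weights vanish. No other edge is locked, and deleting the locked edges of $F_j$ gives $F_{j+1}$.

**Last step:** In $F_{m+1}$, no bypass is used, so every useful tree contains the final chain. The potential equal to $-1$ on $\mathrm{out}(P_{m+1})$ and $+1$ on $\mathrm{out}(X_{m+1})$ locks this chain, and deleting it leaves an insufficient set. The height is $m+1=k-1$, and Theorem 2 concludes the proof. □

## 7 Generic Link Costs

The platforms of Theorem 4 rely on exact relations between their costs. We now show that every polynomial overhead does.

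**Theorem 5.** *For every graph $(V,E)$ with source $S$, there is a nonzero real polynomial $\Phi$ in the link costs with the following property. If $\Phi(c)\ne0$, then every solution $\lambda$ belongs to a drift pair that feeds all trees in its support. Consequently, $R(L)=O(\log L)$, and this bound is achieved using only those trees.*

**Proof.** Fix a nonempty family $\mathcal F$ of trees and a nonempty set $\Sigma$ of ports. Let $F$ be the union of the trees, and let $\chi_A\in\mathbb R^F$ be the incidence vector of $A$. Define

$$\mathcal U=\mathrm{span}\{\chi_A:A\in\mathcal F\},\qquad \mathcal W=\Big\{t\in\mathbb R^F:\ \sum_{e\ni\pi}t_e\text{ is the same for all }\pi\in\Sigma\Big\}.$$

These spaces do not depend on $c$. On the open subset of $\mathcal U\times\mathcal W$ where all coordinates are positive, consider the map $\varphi(a,t)=(t_e/a_e)_{e\in F}$.

Its critical values form a set of measure zero, by Sard's theorem. This set is semialgebraic, by the Tarski–Seidenberg theorem. It is therefore contained in the zero set of a nonzero polynomial [7]. Let $\Phi$ be the product of these polynomials over the finitely many pairs $(\mathcal F,\Sigma)$.

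Now suppose that $\Phi(c)\neq0$. Let $\lambda$ be a solution, $\mathcal F$ its support, and $\Sigma$ the set of ports with load $T^*$. Put $C=\mathrm{diag}(c_e)_{e\in F}$, $a=\sum_A\lambda_A\chi_A$, and $t=Ca$. Then $\varphi(a,t)=(c_e)_{e\in F}$ is a regular value. The differential of $\varphi$ at $(a,t)$ maps $(\alpha,\sigma)$ to $((\sigma_e-c_e\alpha_e)/a_e)_{e\in F}$. It is onto, so

$$C\,\mathcal U+\mathcal W=\mathbb R^F .$$

Let $n_e$ be the sum of the depths of $e$ in the trees of $\mathcal F$ that contain it. Write $Cn=C\alpha+\sigma$ with $\alpha\in\mathcal U$ and $\sigma\in\mathcal W$. The vector $t$ belongs to both $C\,\mathcal U$ and $\mathcal W$, and its port sums on $\Sigma$ equal $T^*\neq0$. By moving a multiple of $t$ from $\sigma$ to $C\alpha$, we may assume that $\sigma$ has zero port sums on $\Sigma$.

Write $\alpha=\sum_{A\in\mathcal F}\mu_A\chi_A$ and, for $A\in\mathcal F$, set

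$$\delta_{A,e}=\theta\,\big(\mu_A-\mathrm{depth}_A(e)\big).$$

The load of $\delta$ on a port $\pi\in\Sigma$ is $-\theta\sum_{e\ni\pi}\sigma_e=0$. All its buffers on $\mathcal F$ equal $\theta$. For small $\theta>0$, the pair $(\lambda,\delta)$ is thus a drift pair that feeds $\mathcal F$. The constructions of Lemma 4 and Theorem 1 complete the proof. □

For rational costs with $\Phi(c)\ne0$, one can take for $\lambda$ the polynomial-size set of weighted trees computed in [1]. Finding $\delta$ then requires one additional linear system. The bound $O(\log L)$ cannot be improved in general, since it is attained on every two-link chain with unequal costs.

## 8 Related Work

The closest work is [1], which supplies the model, the steady-state bound, and the use of matchings to execute a round. Its analysis of long messages follows the fluid relaxation method of Bertsimas and Gamarnik [8]. Zhao and Krishnamurthy [9] construct bandwidth-optimal pipelined collectives on switched networks, which settles the leading term in their model. Lu et al. [4] study arbitrary topologies with packets that are forwarded unchanged, as we do. They optimize over equal groups of packets and obtain a square-root term.

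Geometric batch sizes are a classical idea when the route is fixed. They appear in lot streaming for flow shops, studied by Potts and Baker [10], by Glass and Potts [11], and, for two machines with setup times, by Alfieri, Glass, and van de Velde [12]. Variable sizes were also used for linear communication pipelines by Wang et al. [13], and for divisible loads on a star by Yang, van der Raadt, and Casanova [14]. The behavior of the two-link chain is in line with this literature. To our knowledge, neither the classification for arbitrary graphs, nor overheads $L^{1/k}$ with $k\ge3$, nor the generic logarithmic bound has appeared before.

Two proof ideas come from verification. Zuleger [15], building on work of Kosaraju and Sullivan, of Leroux, and of Brázdil et al., proves that the longest run of a vector addition system with states has either an integer polynomial degree or at least exponential growth. His algorithm repeatedly applies Farkas' lemma and deletes transitions, and the deletion of locked edges follows this pattern. The objects differ: our rounds have arbitrary real sizes, all buffers must be emptied, and the degree is at most $p$. The sets $H$ and $H'$, and the construction in Lemma 5, adapt the forward and backward firing sets that Fraca and Haddad [16] use for reachability in continuous Petri nets.

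## 9 Conclusion

We have determined the order of the second term in the optimal time of a pipelined broadcast, on every fixed one-port platform with positive start-up costs. The familiar $\sqrt L$ is the worst case in an infinite hierarchy, and almost every platform admits an overhead $O(\log L)$. Cycles, already known to increase the throughput [1], are also what makes the intermediate roots possible.

Several questions remain. We have not computed the leading constants, which may be large when the costs are close to the exceptional hypersurface. We do not know whether the height can be computed in polynomial time. Finally, if processors may merge and split packets on the way, our upper bounds still hold, but the lower bounds would need a new proof.
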